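\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\title{\Large Does averaged SGD minimize any smoothed objective?\\ A noise anisotropy perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaged stochastic gradient descent (SGD) is often described as minimizing a convolution of the objective. \citet{nitanda2023} bounded its distance to the minimizer of the convolution with one step of gradient noise. We ask how much a better kernel can improve this bound, allowing every centered kernel, even one chosen with full knowledge of the problem. In general it cannot improve the bound at all. For every additive noise in dimension $d\geq3$ whose covariance is positive definite and not a multiple of the identity, we construct a smooth objective on which averaged SGD stays away from every local minimizer of every convolution. It is as far from each of them as plain SGD, up to a factor arbitrarily close to one. For suitable noise the objective satisfies all assumptions of \citet{nitanda2023}, so their $O(\sqrt{\eta})$ error at step size $\eta$ is optimal for all kernels simultaneously. The conditions on the dimension and the covariance are sharp. If the noise is Gaussian and either isotropic or of dimension at most two, then under a bound on the spread of the iterates, and without convexity, averaged SGD converges exactly to a strict local minimizer of a convolution.
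\end{abstract}

\section{INTRODUCTION}
Averaging the iterates of stochastic gradient descent (SGD) is a classical way to reduce their variance \citep{ruppert1988,polyak1992}. With a step size that does not vanish, it also changes which solution is returned. \citet{izmailov2018} found that the averaged solution of a neural network tends to be flatter and to generalize better.

One explanation is that gradient noise smooths the objective. \citet{kleinberg2018} observed that, after a change of variables, SGD follows the gradient of the objective convolved with the noise. This observation has been developed into convergence theories for nonconvex problems \citep{vardhan2022,sato2023}. \citet{nitanda2023} applied it to parameter averaging. They bounded the distance from averaged SGD to the minimizer of the convolution, and gave a condition under which this distance is much smaller than that of SGD.

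Their bound does not vanish as the number of iterations grows. One may suspect that the residual error comes from the choice of kernel, which accounts for a single step of noise although SGD accumulates many. For convex objectives the suspicion is correct, since a suitable kernel makes the error zero (Proposition \ref{prop:critical}). A lower bound for one particular kernel would therefore say little about the smoothing perspective itself. We study the following question.

\begin{center}
{\it When is there any smoothing of the objective that averaged SGD minimizes?}
\end{center}

\subsection{Contributions}
We consider additive noise, for which the smoothed objective of \citet{nitanda2023} is a true convolution and their stochastic gradient for it is unbiased. We allow all kernels with mean zero and finite variance.
\begin{itemize}
\item For every nondegenerate anisotropic noise in dimension $d\geq3$, we construct an objective on which a hyperplane separates averaged SGD from all local minimizers of all smoothings (Theorem \ref{thm:lower}). The gap exceeds the fluctuation of SGD by any prescribed factor. The anisotropy can be arbitrarily weak, and one objective works for a range of step sizes of any prescribed ratio.
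\item If the remaining $d-3$ coordinates carry enough noise, the objective has a single critical point and satisfies all assumptions of \citet{nitanda2023}. Thus no change of kernel improves their bound by the SGD error $D_\infty$, even by a constant factor, and the resulting order $\sigma\sqrt{\eta/c}$ is optimal (Corollary \ref{cor:lower}).
\item For Gaussian noise in all remaining cases, namely isotropic noise or $d\leq2$, averaged SGD converges to a strict local minimizer of a smoothing whenever the iterates are not too widely spread (Theorem \ref{thm:upper}). This gives an exact dichotomy (Corollary \ref{cor:dichotomy}).
\end{itemize}
Our construction uses a two-temperature ratchet, a mechanism known in physics \citep{feynman1963,magnasco1998}. It is also known that anisotropic noise drives SGD out of equilibrium \citep{chaudhari2018}. To our knowledge, earlier lower bounds and counterexamples compare SGD with one specified objective, and none excludes all smoothings. See Appendix \ref{sec:related}.

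\section{PRELIMINARY}
\subsection{Stochastic gradient descent}
For an objective $f:\bR^d\to\bR$ and a step size $\eta>0$, SGD is the recursion
\begin{equation}\label{eq:sgd}
v_t=w_t-\eta\nabla f(w_t),\qquad w_{t+1}=v_t-\eta\epsilon_{t+1}.
\end{equation}
The initial point $w_0$ is square integrable and independent of the noise. Averaged SGD returns $\overline v_T=\frac1{T+1}\sum_{t=0}^Tv_t$. Under {\bf (A2)} below, averaging $w_t$ instead gives the same limit by the law of large numbers. The error of SGD relative to a point $v$ is
\[
D_\infty(v)=\limsup_{T\to\infty}\Big(\frac1{T+1}\sum_{t=0}^T\bE\|v_t-v\|^2\Big)^{1/2}.
\]
Let $F(v)=\bE[f(v-\eta\epsilon_1)]$ and $v_*=\arg\min F$. The following are the assumptions of \citet{nitanda2023}, with their numbering, for additive noise. We always assume {\bf (A1)} and {\bf (A2)}.

\begin{assumption}\
\begin{itemize}
\item[{\bf (A1)}] $f\geq0$ is of class $C^2$, and $-LI\preceq\nabla^2f\preceq LI$.
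\item[{\bf (A2)}] The vectors $\epsilon_t$ are i.i.d.\ with mean zero and covariance $\Sigma\succ0$. We write $\sigma^2=\tr\,\Sigma$.
\item[{\bf (A3)}] $\nabla^2F(v_*)\succeq\mu I$, where $\mu>0$.
\item[{\bf (A4)}] $\|\nabla F(v)-\nabla^2F(v_*)(v-v_*)\|\leq\gamma+M\|v-v_*\|^2$ for all $v$.
\item[{\bf (A5)}] $\nabla F(v)^\top(v-v_*)\geq c\|v-v_*\|^2$ for all $v$, where $c>0$.
\end{itemize}
\end{assumption}

Under {\bf (A1)}--{\bf (A5)} and $\eta\leq\frac1{2L}$, Theorem 1 and Proposition 1 of \citet{nitanda2023} give
\begin{align}
\limsup_{T\to\infty}\bE\|\overline v_T-v_*\|&\leq\min\Big\{D_\infty(v_*),\ \frac{\gamma+MD_\infty(v_*)^2}{\mu}\Big\},\label{eq:known1}\\
D_\infty(v_*)^2&\leq\frac{2\eta\sigma^2}{c}+\frac{8\eta^2\sigma^2L}{3c}\leq\frac{10\eta\sigma^2}{3c}.\label{eq:known2}
\end{align}
Eq.~(\ref{eq:known2}) does not need {\bf (A3)} or {\bf (A4)}.

\subsection{Smoothing with an arbitrary kernel}
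A {\it kernel} is a probability measure $\nu$ on $\bR^d$ with mean zero and finite second moment. Centering is needed to rule out translations, which can move a minimizer anywhere. We define
\[
F_\nu(v)=\int f(v+\xi)\,\rmd\nu(\xi),\qquad
\cS(f)=\big\{v:\ \nabla F_\nu(v)=0\text{ and }\nabla^2F_\nu(v)\succeq0\text{ for some kernel }\nu\big\}.
\]
By {\bf (A1)}, $F_\nu$ is of class $C^2$ and can be differentiated twice under the integral. The set $\cS(f)$ contains every local minimizer of every smoothing, including those of $f$ and $F$. Kernels may have any width and shape, and may depend on $f$, $\eta$, and the noise.

\begin{proposition}\label{prop:critical}
Let $\pi$ be a stationary distribution of $\{w_t\}$ with finite second moment and mean $m$. Let $\nu_\pi$ be the law of $w-m$ for $w\sim\pi$. Then $\nabla F_{\nu_\pi}(m)=0$. If $F$ is convex, then $m$ is a global minimizer of $F_{\nu_\pi}$.
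\end{proposition}
\begin{proof}
Let $w_0\sim\pi$. Taking expectations in Eq.~(\ref{eq:sgd}) gives $0=\bE\nabla f(w_0)=\nabla F_{\nu_\pi}(m)$. Since $w_1\sim\pi$, we also have $F_{\nu_\pi}(v)=\bE F(v+v_0-m)$, which is convex if $F$ is.
\end{proof}

Thus the stationary mean is always a critical point of some smoothing. A lower bound valid for all kernels has to use more than first-order optimality.

\section{CONVERGENCE ANALYSIS}
\subsection{Lower bound for all kernels}
Let $e_1,\ldots,e_d$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $\lambda_1,\ldots,\lambda_d$ listed in any order.

\begin{theorem}\label{thm:lower}
Suppose {\bf (A2)} holds with $d\geq3$ and $\lambda_1\neq\lambda_2$, and let $\delta\in(0,\frac18]$. There are $\rho_0,\kappa>0$, depending only on $\delta$ and the noise distribution, and $\lambda_0>0$, depending only on $\delta,\lambda_1,\lambda_2,\lambda_3$, with the following property. For any $L>0$ and $0<\eta_0\leq\frac1{2L}$, set $\rho=\rho_0\sqrt{\eta_0/L}$. Then there is a coercive $C^\infty$ objective $f$ satisfying {\bf (A1)} such that:
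\begin{itemize}
\item[(i)] every $v\in\cS(f)$ satisfies $e_1^\top v\leq\delta\rho$;
\item[(ii)] for every $\eta\in[\delta\eta_0,\eta_0]$ and every initialization, $D_\infty(\rho e_1)\leq\delta\rho$.
\end{itemize}
If $\sum_{i\geq4}\lambda_i\geq\lambda_0$, then $f$ can be chosen so that in addition:
\begin{itemize}
\item[(iii)] the origin is the only critical point of $f$, and for every $\eta\in[\delta\eta_0,\eta_0]$, {\bf (A3)}--{\bf (A5)} hold with $\gamma=0$, $\mu=c=L/\kappa$, some finite $M$, and $\|v_*\|\leq\delta\rho$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
Let $x,y,z$ be the first three coordinates. Up to a rescaling that sends $X$ to $\rho$, our objective satisfies the pointwise inequality
\begin{equation}\label{eq:certificate}
x\leq X^2\partial_xf-\frac XN\,\partial_z^2f+\delta X
\end{equation}
for some constants $X,N>0$. Convolution with any kernel preserves this inequality. At a point of $\cS(f)$ the first term on the right vanishes and the second is nonpositive, which gives (i).

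For (ii), we hold SGD on a ridge where $\partial_z^2f<0$. We add to the objective a small, rapidly oscillating function of $(x,y)$. Since $\lambda_1\neq\lambda_2$, this ripple produces a net drift along $e_2$, which we can prescribe as a function of the position. The ripple does not oscillate in $z$, so it barely affects $\partial_z^2f$.

For (iii), we switch off the nonquadratic part of $f$ where the remaining coordinates are small. This makes $f$ one-point strongly convex, while the noise in those coordinates keeps the switch on most of the time. The full proof is in Appendices \ref{subsec:ripple}--\ref{subsec:lower}.
\end{proof}

We next compare Theorem \ref{thm:lower} with Eqs.~(\ref{eq:known1}) and (\ref{eq:known2}). Define the error of averaged SGD for the best kernel by
\[
E_\infty=\inf_{v\in\cS(f)}\ \liminf_{T\to\infty}\bE\|\overline v_T-v\|.
\]

\begin{corollary}\label{cor:lower}\
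\begin{itemize}
\item[(a)] In Theorem \ref{thm:lower}, every $v\in\cS(f)$ satisfies
\[
\liminf_{T\to\infty}\bE\|\overline v_T-v\|\geq(1-2\delta)\max\{\rho,\,D_\infty(v)\}.
\]
In case (iii), moreover, $E_\infty\geq(1-4\delta)D_\infty(v_*)$.
\item[(b)] There are absolute constants $b_0,\kappa_0>0$ such that for all $\sigma,c>0$, $L\geq\kappa_0c$, and $\eta\leq\frac1{2L}$,
\[
b_0\,\sigma\sqrt{\eta/c}\ \leq\ \sup E_\infty\ \leq\ 2\sigma\sqrt{\eta/c}.
\]
The supremum is over all problems on $\bR^4$ that satisfy {\bf (A1)}--{\bf (A5)} with these $L,\sigma,c$, with $\mu=c$ and $\gamma=0$, and with some finite $M$.
\end{itemize}
\end{corollary}

The first term in Eq.~(\ref{eq:known1}) comes from Jensen's inequality alone. Part (a) shows that its constant $1$ is optimal even after optimizing over the kernel. In particular, \citet{nitanda2023} prove a gain from averaging under the additional condition $D_\infty(v_*)\ll\mu/M$, and no choice of smoothed objective makes it possible to drop that condition.

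\subsection{Exact minimization for isotropic or planar noise}
Theorem \ref{thm:lower} needs two directions with different variances and a third direction. We now show that both requirements are necessary. Let $\lambda_{\min}$ be the smallest eigenvalue of $\Sigma$.

\begin{theorem}\label{thm:upper}
Suppose {\bf (A1)} holds, $\epsilon_t\sim N(0,\Sigma)$, and $\eta\leq\frac1{2L}$. Suppose that for some point $v_\circ$,
\begin{equation}\label{eq:spread}
\Delta^2:=D_\infty(v_\circ)^2+\eta^2\sigma^2\ \leq\ \frac{\lambda_{\min}^2}{32\sigma^2L^2}\sqrt{\frac{\eta L}{d}}.
\end{equation}
Then $\{w_t\}$ has a unique stationary distribution $\pi$, and $\overline v_T$ converges almost surely to its mean $m$. If $d\leq2$ or $\Sigma$ is a multiple of the identity, then
\[
\nabla F_{\nu_\pi}(m)=0,\qquad\nabla^2F_{\nu_\pi}(m)\succeq\frac{\eta\lambda_{\min}}{4\Delta^2}I.
\]
\end{theorem}

\begin{proof}[Proof sketch]
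The Hessian in question is $H=\bE_\pi\nabla^2f=\bE_\pi[gs^\top]$, where $g=\nabla f$ and $s=-\nabla\log\pi$. Let $\Theta=\eta\Sigma/2$, and let $\cI=\bE_\pi[ss^\top]$ be the Fisher information matrix. Stationarity of the mean objective and of the entropy gives, up to small errors,
\[
\bE\|g\|^2\leq\tr(\Theta H),\qquad\tr(\Theta\cI)\leq\tr\,H.
\]
For a unit vector $a$, we can write $\Theta=\alpha I+ab^\top+ba^\top$. This is the only step where the restriction on $d$ and $\Sigma$ is essential. The two inequalities then combine into a bound on $\bE\|g-\alpha s-(a^\top s)b\|^2$, from which $a^\top Ha\geq\frac12\eta\lambda_{\min}a^\top\cI a$ follows up to a small error. See Appendix \ref{subsec:upper}.
\end{proof}

Eq.~(\ref{eq:spread}) permits fluctuations of order $\eta^{1/4}$, whereas those in Eq.~(\ref{eq:known2}) and Theorem \ref{thm:lower} are $O(\eta^{1/2})$. Hence the two theorems can be compared directly.

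\begin{corollary}\label{cor:dichotomy}
For the noise $N(0,\Sigma)$ with $\Sigma\succ0$, the following are equivalent.
\begin{itemize}
\item[(a)] Whenever {\bf (A1)}, $\eta\leq\frac1{2L}$, and Eq.~(\ref{eq:spread}) hold, averaged SGD converges to a local minimizer of $F_\nu$ for some kernel $\nu$.
\item[(b)] $d\leq2$, or $\Sigma$ is a multiple of the identity.
\end{itemize}
Moreover, {\bf (A5)} implies Eq.~(\ref{eq:spread}) if $\sqrt{d\eta L}\leq c\lambda_{\min}^2/(128L\sigma^4)$.
\end{corollary}

\subsection{Example}
We describe the three-dimensional objective behind Theorem \ref{thm:lower}. Its constants are chosen in Appendix \ref{subsec:three}.

\begin{example}\label{ex:main}
Fix $r\in C_c^\infty(\bR)$ with $0\leq r\leq1$ and $r(0)=1$. Fix $\psi\in C^\infty(\bR)$ such that $\psi(t)=t$ on $[-2,2]$, $0\leq\psi'\leq1$, and $\psi'$ has compact support. For $N\geq1$ and $X\in(0,1]$, define $B$ and $G$ by
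\[
B(0)=0,\quad B'(\zeta)=-N\int_{\zeta/N}^{\zeta}r(t)\,\rmd t,\qquad
G(\hat x,\zeta)=\tfrac12\hat x^2-\psi(\hat x)r(\zeta)+\tfrac12r(\zeta)^2.
\]
The objective is $U+R$, where $R$ is the ripple of Lemma \ref{lem:ripple} and
\begin{equation}\label{eq:U}
U(x,y,z)=\tfrac12(y^2+z^2)+B(\zeta)+G(x/X,\zeta),\qquad\zeta=z-y.
\end{equation}
The term $B$ is a ridge along $\zeta=0$. Its curvature $B''(\zeta)=r(\zeta/N)-Nr(\zeta)$ equals $1-N$ at the top and never exceeds $1$. The term $G$ equals $\frac12(x/X-r(\zeta))^2$ for $|x|\leq2X$, so it pulls $x$ to $X$ on the ridge and to $0$ away from it.

At a local minimizer of a smoothing, the average curvature in $z$ is nonnegative. This forces the average of $r(\zeta)$ to be $O(1/N)$, so $x$ cannot exceed a small fraction of $X$. SGD behaves differently. When $z$ starts to slide off the ridge, the ripple moves $y$ after it. Hence SGD stays near $\zeta=0$ and $x=X$.
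\end{example}

\section*{CONCLUSION}
We determined how far the analysis of \citet{nitanda2023} can be improved by changing the smoothed objective. For Gaussian noise that is isotropic or at most two-dimensional, a suitable kernel removes the entire error at small step sizes. For every other positive definite covariance, there are objectives on which averaging brings SGD essentially no closer to a local minimizer of any smoothing. With enough noise in additional coordinates, this happens even under one-point strong convexity. A smoothing explanation of parameter averaging therefore needs an assumption on the noise, or a further assumption on the objective.

Our results have limitations. Theorem \ref{thm:lower} is a worst-case construction with large constants $\kappa$ and $\lambda_0$, and we do not claim that neural network losses contain such ripples. It concerns convolutions, so it does not cover kernels that vary with the position. Theorem \ref{thm:upper} requires Gaussian noise and gives local, rather than global, minimality.

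\clearpage
\appendix
\section{Proofs}
We work in the eigenbasis of $\Sigma$. For $\tau>0$ and smooth functions $f,\phi$, write
\[
\cL_f^\tau\phi=\tau\,\tr(\Sigma\nabla^2\phi)-\nabla f^\top\nabla\phi.
\]
In Appendices \ref{subsec:ripple} and \ref{subsec:three}, $w=(x,y,z)\in\bR^3$ and $\Sigma=\mathrm{diag}(\lambda_1,\lambda_2,\lambda_3)$ with $\lambda_1\neq\lambda_2$. The parameter $s\in[\delta,1]$ will be the ratio $\eta/\eta_0$.

\subsection{Drift generated by a ripple}\label{subsec:ripple}
Let
\[
k_1=e_2,\qquad k_2=-\tfrac12e_2+\tfrac{\sqrt3}2e_1,\qquad k_3=-\tfrac12e_2-\tfrac{\sqrt3}2e_1,\qquad p(\xi)=\sum_{j=1}^3\sin(k_j^\top\xi).
\]
The $k_j$ are unit vectors with sum zero, and $k_i^\top k_j=-\frac12$ for $i\neq j$. Set $q_j=k_j^\top\Sigma k_j$, so that $q_1=\lambda_2$ and $q_2=q_3=(3\lambda_1+\lambda_2)/4$. The operators $\cA=\tr(\Sigma\nabla^2\,\cdot\,)$ and $\cD=\nabla p^\top\nabla$ act componentwise on vector-valued functions.

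\begin{lemma}\label{lem:cell}
There are $\bR^3$-valued trigonometric polynomials $\chi_1,\chi_2,\chi_3$ such that
\[
\cA\chi_1=\nabla p,\qquad\cA\chi_2=\cD\chi_1,\qquad\cA\chi_3=\cD\chi_2+\omega e_2,\qquad\text{where }\ \omega=\frac{3(\lambda_1-\lambda_2)}{32q_1q_2q_3}\neq0.
\]
\end{lemma}

\begin{proof}
Write $\langle\cdot\rangle$ for the constant Fourier coefficient, and let $\varphi_j=k_j^\top\xi$. Since $\Sigma\succ0$, the operator $\cA$ is invertible on trigonometric polynomials whose constant coefficient is zero. Take $\chi_1=-\sum_jq_j^{-1}k_j\cos\varphi_j$. Then
\[
\cD\chi_1=\sum_{i,j}\frac{k_i^\top k_j}{q_j}\,k_j\cos\varphi_i\sin\varphi_j.
\]
This has constant coefficient zero, so $\chi_2$ exists. The Laplacian of $p$ is $-p$, and $\cA\sin\varphi_l=-q_l\sin\varphi_l$. Integration by parts therefore gives
\[
\langle\cD\chi_2\rangle=\langle p\chi_2\rangle=-\sum_l\frac{\langle\sin\varphi_l\,\cA\chi_2\rangle}{q_l}
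=-\sum_{l,i,j}\frac{k_i^\top k_j}{q_lq_j}\,k_j\,\langle\sin\varphi_l\cos\varphi_i\sin\varphi_j\rangle.
\]
If two of $l,i,j$ coincide, no sum $\pm k_l\pm k_i\pm k_j$ vanishes, so the last average is zero. If they are distinct, then $\varphi_i=-\varphi_l-\varphi_j$ and the average is $-\frac14$. Using $\sum_jk_j=0$, we obtain
\[
\langle\cD\chi_2\rangle=-\frac18\sum_j\sum_{l\neq j}\frac{k_j}{q_lq_j}=\frac{\sum_jq_jk_j}{8q_1q_2q_3}=\frac{q_1-q_2}{8q_1q_2q_3}\,e_2=-\omega e_2.
\]
Hence $\chi_3$ exists.
\end{proof}

The next lemma realizes a prescribed drift $\beta e_2$. It is important that the gradient bound $\Lambda$ does not depend on $U$, $W$, or the accuracy $\iota$.

\begin{lemma}\label{lem:ripple}
For any $\alpha,\beta_0>0$ there is $\Lambda=\Lambda(\Sigma,\delta,\alpha,\beta_0)$ with the following property. Let $U,W\in C^\infty(\bR^3)$ with $\nabla^2W$ bounded. Let $\beta$ be continuous and compactly supported with $|\beta|\leq\beta_0$, and let $\iota>0$. Then there are $\tau>0$ and $R,S_s\in C_c^\infty(\bR^3)$, with $\{S_s\}_{s\in[\delta,1]}$ bounded in $C^3$, such that $\|\nabla R\|\leq\Lambda$, $|\partial_z^2R|\leq1$, and for all $s\in[\delta,1]$,
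\[
\cL_{U+R}^{s\tau}(W+S_s)\leq-(\nabla U-s^{-2}\beta e_2)^\top\nabla W+\alpha\big(|\beta|+\|\nabla U\|\big)\|\nabla W\|+\iota.
\]
\end{lemma}

\begin{proof}
Set $a_0=(\beta_0/|\omega|)^{1/3}$, and let $J_{\chi_n}$ be the Jacobian of $\chi_n$. Choose $\vartheta>0$ so small that
\begin{equation}\label{eq:theta}
\frac{\vartheta a_0}{\delta^3|\omega|}\|\cD\chi_3\|_\infty\leq\alpha,\qquad\sum_{n=1}^3\Big(\frac{\vartheta a_0}{\delta}\Big)^n\|J_{\chi_n}\|_\infty\leq\alpha,
\end{equation}
and put $\Lambda=3a_0\vartheta^{-2}+1$. These choices depend only on $\Sigma,\delta,\alpha,\beta_0$.

By mollifying the real cube root $(\beta/\omega)^{1/3}$, we find $a\in C_c^\infty$ with $|a|\leq a_0$ and
\begin{equation}\label{eq:amplitude}
(\delta^{-2}+\alpha)\,|\omega a^3-\beta|\,\|\nabla W\|\leq\iota/2\quad\text{on }\bR^3.
\end{equation}
With $\ell=\tau\vartheta^3$ and $\hat a=\vartheta a/s$, define
\[
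R(w)=\tau\vartheta\,a(w)\,p(w/\ell),\qquad S_s(w)=\ell\sum_{n=1}^3\hat a(w)^n\,\chi_n(w/\ell)^\top\nabla W(w).
\]
We let $\tau\to0$ with everything else fixed. Below, $p$, $\chi_n$, and their derivatives are evaluated at $w/\ell$, and all $O(\tau)$ terms are uniform in $w$ and $s$. Differentiation gives
\begin{align*}
\nabla R&=s\vartheta^{-3}\hat a\,\nabla p+O(\tau),\\
\nabla S_s&=\sum_{n=1}^3\hat a^nJ_{\chi_n}^\top\nabla W+O(\tau),\\
s\tau\,\tr\big(\Sigma\nabla^2(W+S_s)\big)&=s\vartheta^{-3}\sum_{n=1}^3\hat a^n(\cA\chi_n)^\top\nabla W+O(\tau).
\end{align*}
The first two remainders vanish outside the compact support of $a$. Since $p$ does not depend on the third coordinate, $\partial_z^2R=\tau\vartheta p\,\partial_z^2a=O(\tau)$. Thus both bounds on $R$ hold for small $\tau$. Moreover,
\[
\nabla R^\top\nabla(W+S_s)=s\vartheta^{-3}\big(\hat a\nabla p+\hat a^2\cD\chi_1+\hat a^3\cD\chi_2+\hat a^4\cD\chi_3\big)^\top\nabla W+O(\tau).
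\]
By Lemma \ref{lem:cell}, subtracting this from the trace term leaves $s\vartheta^{-3}(\hat a^3\omega e_2-\hat a^4\cD\chi_3)^\top\nabla W+O(\tau)$. Since $s\vartheta^{-3}\hat a^3=s^{-2}a^3$, we conclude that
\[
\cL_{U+R}^{s\tau}(W+S_s)=\Big(-\nabla U+s^{-2}\omega a^3e_2-s^{-2}a^3\hat a\,\cD\chi_3-\sum_{n=1}^3\hat a^nJ_{\chi_n}\nabla U\Big)^\top\nabla W+O(\tau).
\]
By Eq.~(\ref{eq:theta}), the last two vectors in the parentheses have norms at most $\alpha|\omega a^3|$ and $\alpha\|\nabla U\|$. By Eq.~(\ref{eq:amplitude}), replacing $\omega a^3$ with $\beta$ costs at most $\iota/2$. Finally, take $\tau$ so small that the remainder is at most $\iota/2$.
\end{proof}

\subsection{The three-dimensional objective}\label{subsec:three}
Call a family of smooth functions $\{\phi_s\}_{s\in[\delta,1]}$ {\it admissible} if, uniformly in $s$, the functions are bounded below, $\nabla\phi_s(0)$ is bounded, and the second and third derivatives are bounded.

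\begin{lemma}\label{lem:three}
There are constants $X\in(0,1]$ and $N,\tau>0$, a smooth function $g$ on $\bR^3$ that is bounded together with each of its derivatives, and an admissible family $\{\phi_s\}$, all depending only on $\delta,\lambda_1,\lambda_2,\lambda_3$, such that the following hold with $Q(w)=\frac12(x^2/X^2+y^2+z^2)$ and $\iota_0=\delta^2X^2/12$.
\begin{itemize}
\item[(a)] For every constant $\Gamma\in[0,1]$, the function $Q+\Gamma g$ satisfies Eq.~(\ref{eq:certificate}) on $\bR^3$.
\item[(b)] For every $s\in[\delta,1]$, we have $\cL_{Q+g}^{s\tau}\phi_s\leq-2\|w-Xe_1\|^2+\iota_0$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the functions of Example \ref{ex:main}. Let $K_0=\sup|\partial_\zeta^2G|$, which is finite and depends only on $r$ and $\psi$. Set $N=2(K_0+3)/\delta$. By its definition, $B'$ has compact support and
\begin{equation}\label{eq:B}
\zeta B'(\zeta)\leq0,\qquad|B'(\zeta)|\leq N|\zeta|,\qquad B''(\zeta)\leq1-Nr(\zeta).
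\end{equation}
Let $U$ be as in Eq.~(\ref{eq:U}), and let
\[
W=\tfrac12(z^2+N^2\zeta^2)+G(x/X,\zeta).
\]
For each fixed $X$, the function $W$ is bounded below and has bounded second and third derivatives. We fix $X$ only in Step 3. The constants $K_1,K_2$ below depend on $\delta$ but not on $X\in(0,1]$.

\paragraph{Step 1: basic estimates.}
Write $\hat x=x/X$, $r=r(\zeta)$, and
\[
P=\frac{\hat x-\psi'(\hat x)r}{X},\qquad G_\zeta=(r-\psi(\hat x))\,r'(\zeta),\qquad\Omega=\sqrt{P^2+z^2+\zeta^2}.
\]
Then
\begin{equation}\label{eq:gradients}
\nabla U=\big(P,\ z-\zeta-B'-G_\zeta,\ z+B'+G_\zeta\big),\qquad
\nabla W=\big(P,\ -N^2\zeta-G_\zeta,\ z+N^2\zeta+G_\zeta\big).
\end{equation}
We claim that $|\hat x-r|\leq2X|P|$. If $|\hat x|\leq2$, then $XP=\hat x-r$. If $\hat x>2$, then $XP\geq\hat x-r>0$. If $\hat x<-2$, then $X|P|\geq|\hat x|\geq\frac23|\hat x-r|$. This proves the claim. Since $\psi$ is $1$-Lipschitz, $\psi(r)=r$, and $r(0)=1$, it follows that
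\begin{equation}\label{eq:small}
|G_\zeta|\leq2\|r'\|_\infty X\Omega,\qquad|x-X|\leq X|\hat x-r|+X|r-1|\leq(2+\|r'\|_\infty)\Omega.
\end{equation}
Hence there is $K_1$ such that
\begin{equation}\label{eq:K1}
\max\big\{2|B'|+\|\nabla U\|,\ \|\nabla W\|,\ \|w-Xe_1\|\big\}\leq K_1\Omega.
\end{equation}
In particular, the sublevel sets of $\Omega$ are compact.

\paragraph{Step 2: a stabilizing drift.}
Let $\Xi:\bR^3\to[0,1]$ be continuous and compactly supported, with $\Xi=1$ on $\{\Omega\leq16N^2\|B'\|_\infty\}$. Set $\beta=-2B'(\zeta)\,\Xi$. We expand the following inner product using Eq.~(\ref{eq:gradients}). By Eq.~(\ref{eq:small}) and $s\geq\delta$, the terms containing $G_\zeta$ sum to at most $K_2X\Omega^2$ in absolute value, for some $K_2$. Thus
\[
(\nabla U-s^{-2}\beta e_2)^\top\nabla W\geq\big(P^2+z^2+zB'+N^2\zeta^2\big)+2N^2(1-s^{-2}\Xi)\,\zeta B'-K_2X\Omega^2.
\]
Since $|zB'|\leq\frac12z^2+\frac12N^2\zeta^2$, the first bracket is at least $\Omega^2/2$. Where $s^{-2}\Xi\geq1$, the second term is nonnegative by Eq.~(\ref{eq:B}). Elsewhere $\Xi<1$, so $\Omega>16N^2\|B'\|_\infty$, and the second term is at least $-2N^2\|B'\|_\infty\Omega\geq-\Omega^2/8$. Therefore, if $K_2X\leq\frac18$,
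\begin{equation}\label{eq:macro}
(\nabla U-s^{-2}\beta e_2)^\top\nabla W\geq\Omega^2/4.
\end{equation}

\paragraph{Step 3: proof of (b).}
Take $\Lambda$ from Lemma \ref{lem:ripple} with $\alpha=1/(8K_1^2)$ and $\beta_0=2\|B'\|_\infty$. It does not depend on $X$, so we may now set
\[
X=\min\Big\{1,\ \frac1{8K_2},\ \frac{\delta}{2\Lambda}\Big\}.
\]
Apply Lemma \ref{lem:ripple} with $\iota=\iota_0/(16K_1^2)$ to obtain $\tau$, $R$, and $S_s$. By Eqs.~(\ref{eq:K1}) and (\ref{eq:macro}),
\[
\cL_{U+R}^{s\tau}(W+S_s)\leq-\frac{\Omega^2}8+\iota\leq-\frac{\|w-Xe_1\|^2}{8K_1^2}+\iota.
\]
This proves (b) with
\[
\phi_s=16K_1^2(W+S_s),\qquad g=U+R-Q=B(\zeta)-\psi(x/X)r(\zeta)+\tfrac12r(\zeta)^2+R.
\]

\paragraph{Step 4: proof of (a).}
By Eq.~(\ref{eq:B}), the bounds on $R$, and $X\Lambda\leq\delta/2$, we have $\partial_z^2g\leq K_0+2-Nr$ and $X\partial_xg\geq-r-\delta/2$. Hence
\[
\frac1N\partial_z^2(Q+\Gamma g)\leq\frac{K_0+3}{N}-\Gamma r=\frac\delta2-\Gamma r,\qquad
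X\partial_x(Q+\Gamma g)\geq\frac xX-\Gamma r-\frac\delta2.
\]
Subtract the first inequality from the second and multiply by $X$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{subsec:lower}
Write a point of $\bR^d$ as $(w,u)\in\bR^3\times\bR^{d-3}$, and let $\lambda_+=\sum_{i\geq4}\lambda_i$. For constants $A,Y>0$ and a smooth function $\Gamma:\bR^{d-3}\to[0,1]$, all chosen below, define
\[
\hat f(w,u)=Q(w)+\Gamma(\hat u)\,g(w)+\frac A2\|\hat u\|^2+\|g\|_\infty,\qquad\hat u=u/Y.
\]
With these choices, $\hat f$ is nonnegative and coercive, and its second and third derivatives are bounded. By Lemma \ref{lem:three}(a), it satisfies Eq.~(\ref{eq:certificate}) on $\bR^d$. Evaluate that inequality at $v+\xi$ and integrate against a kernel $\nu$. Since $\nu$ has mean zero, the smoothing $\hat F_\nu$ of $\hat f$ satisfies
\[
e_1^\top v\leq X^2\partial_x\hat F_\nu(v)-\frac XN\partial_z^2\hat F_\nu(v)+\delta X.
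\]
Consequently,
\begin{equation}\label{eq:halfspace}
\cS(\hat f)\subset\{v:\ e_1^\top v\leq\delta X\}.
\end{equation}
In Steps 1 and 2, we choose $A,Y,\Gamma$ and an admissible family $\{\Phi_s\}$ on $\bR^d$ such that
\begin{equation}\label{eq:drift}
\cL_{\hat f}^{s\tau}\Phi_s\leq-\|w-Xe_1\|^2-\|u\|^2+3\iota_0\qquad(s\in[\delta,1]).
\end{equation}

\paragraph{Step 1: the choice for (i) and (ii) alone.}
Take $\Gamma\equiv1$, $A=1$, and $Y$ with $\tau\lambda_+Y^2\leq\iota_0$. Then $\Phi_s=\phi_s(w)+\frac12Y^2\|u\|^2$ satisfies Eq.~(\ref{eq:drift}) by Lemma \ref{lem:three}(b). If $d=3$, the terms in $u$ are absent.

\paragraph{Step 2: the choice for (iii).}
Take a radial $\Gamma$ with $\Gamma=0$ on $\{\|\hat u\|\leq1\}$, $\Gamma=1$ on $\{\|\hat u\|\geq2\}$, and $\|\nabla\Gamma\|\leq2$. Let $A=1+4\|g\|_\infty+2\|\nabla g\|_\infty^2$. Then $\|g\nabla\Gamma\|\leq\frac A2\|\hat u\|$, so $V=Y\nabla_u\hat f=A\hat u+g\nabla\Gamma$ satisfies
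\begin{equation}\label{eq:V}
V^\top\hat u\geq\frac A2\|\hat u\|^2,\qquad\|V\|\leq\frac{3A}2\|\hat u\|.
\end{equation}
Since $\nabla g$ is bounded and $\nabla\phi_s$ grows at most linearly, there is $K_3=K_3(\delta,\lambda_1,\lambda_2,\lambda_3)>0$ with $|\nabla g^\top\nabla\phi_s|\leq\|w-Xe_1\|^2+K_3$. Thus
\begin{equation}\label{eq:switch}
\cL_{\hat f}^{s\tau}\phi_s=\cL_{Q+g}^{s\tau}\phi_s+(1-\Gamma)\nabla g^\top\nabla\phi_s\leq-\|w-Xe_1\|^2+\iota_0+K_3\mathbf 1_{\{\|\hat u\|\leq2\}}.
\end{equation}
To cancel the last term, set
\[
\alpha_1=\frac{\iota_0}{\tau\lambda_+},\quad\alpha_2=\frac{12K_3}{\delta\tau\lambda_+},\quad Y^2=\frac{\alpha_1A}4,\qquad
\Psi(u)=Y^2\Big(\frac{\alpha_1}2\|\hat u\|^2-\alpha_2\sqrt{1+\|\hat u\|^2}\Big).
\]
The Hessian of $\sqrt{1+\|\hat u\|^2}$ in $\hat u$ is at least $(1+\|\hat u\|^2)^{-3/2}I$, and $5^{3/2}<12$. Together with Eq.~(\ref{eq:V}), this gives
\begin{align*}
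\cL_{\hat f}^{s\tau}\Psi
&\leq\iota_0-K_3\mathbf 1_{\{\|\hat u\|\leq2\}}-\frac{\alpha_1A}2\|\hat u\|^2+\frac{3\alpha_2A}2\|\hat u\|\\
&\leq\iota_0-K_3\mathbf 1_{\{\|\hat u\|\leq2\}}-\|u\|^2+\frac{9A\alpha_2^2}{4\alpha_1}.
\end{align*}
The last term is at most $\iota_0$ as soon as
\[
\lambda_+\geq\lambda_0:=\frac{324AK_3^2}{\tau\delta^2\iota_0^2},
\]
and $\lambda_0$ depends only on $\delta,\lambda_1,\lambda_2,\lambda_3$. Adding Eq.~(\ref{eq:switch}) proves Eq.~(\ref{eq:drift}) for $\Phi_s=\phi_s+\Psi$.

This $\hat f$ is one-point strongly convex. Indeed, $\Gamma\leq\|\hat u\|$ and Eq.~(\ref{eq:V}) give
\begin{equation}\label{eq:onepoint}
\nabla\hat f^\top(w,u)\geq\|w\|^2-\|\nabla g\|_\infty\|\hat u\|\|w\|+\frac A2\|\hat u\|^2\geq\frac12\|w\|^2+\frac A4\|\hat u\|^2\geq4\hat c\,\|(w,u)\|^2,
\end{equation}
where $\hat c=\min\{\frac18,\frac A{16Y^2}\}$. In particular, the origin is its only critical point. On the ball of radius $Y$ about the origin, $\hat f$ is quadratic with $\nabla^2\hat f\succeq8\hat cI$.

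\paragraph{Step 3: passage to discrete time.}
For $h>0$ and $s\in[\delta,1]$, consider the recursion in $\bR^d$
\begin{equation}\label{eq:rescaled}
\hat v_t=\hat w_t-sh\nabla\hat f(\hat w_t),\qquad\hat w_{t+1}=\hat v_t-s\sqrt{2h\tau}\,\epsilon_{t+1}.
\end{equation}
The constants $K$ below do not depend on $h$, $s$, or $t$. Taylor's theorem and admissibility give
\begin{align*}
\Phi_s(\hat v_t)&\leq\Phi_s(\hat w_t)-sh\nabla\hat f(\hat w_t)^\top\nabla\Phi_s(\hat w_t)+Kh^2\|\nabla\hat f(\hat w_t)\|^2,\\
\bE[\Phi_s(\hat w_{t+1})\mid\hat w_t]&\leq\Phi_s(\hat v_t)+s^2h\tau\,\tr\big(\Sigma\nabla^2\Phi_s(\hat v_t)\big)+Kh\,\bE\big[\|\epsilon_1\|^2\min\{1,\sqrt h\|\epsilon_1\|\}\big].
\end{align*}
The last expectation tends to zero as $h\to0$, by dominated convergence. Also, $\|\nabla^2\Phi_s(\hat v_t)-\nabla^2\Phi_s(\hat w_t)\|\leq Kh\|\nabla\hat f(\hat w_t)\|$, and $\nabla\hat f$ grows at most linearly. Hence, uniformly in $s$ and $\hat w_t$,
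\[
\bE[\Phi_s(\hat w_{t+1})\mid\hat w_t]-\Phi_s(\hat w_t)\leq sh\,\cL_{\hat f}^{s\tau}\Phi_s(\hat w_t)+o(h)\big(1+\|\hat w_t-Xe_1\|^2\big).
\]
By Eq.~(\ref{eq:drift}) and $s\geq\delta$, there is $h_0>0$ such that for $h\leq h_0$ the right-hand side is at most $sh(-\frac12\|\hat w_t-Xe_1\|^2+6\iota_0)$. Take expectations and sum over $t$. Since $\Phi_s$ is bounded below and $\bE\Phi_s(\hat w_0)<\infty$,
\begin{equation}\label{eq:concentration}
\limsup_{T\to\infty}\frac1{T+1}\sum_{t=0}^T\bE\|\hat w_t-Xe_1\|^2\leq12\iota_0=\delta^2X^2.
\end{equation}
The same bound holds for $\hat v_t=\bE[\hat w_{t+1}\mid\hat w_t]$, by Jensen's inequality.

\paragraph{Step 4: verification of (A3)--(A5) in case (iii).}
The one-step smoothed objective of Eq.~(\ref{eq:rescaled}) is $\hat F(v)=\bE\hat f(v-s\sqrt{2h\tau}\,\epsilon_1)$. Its gradient and Hessian differ from those of $\hat f$ by $O(\sqrt h)$, uniformly in $v$ and $s$. It is coercive, and by Eq.~(\ref{eq:onepoint}) any minimizer $\hat v_*$ satisfies $4\hat c\|\hat v_*\|\leq\|\nabla\hat f(\hat v_*)\|=O(\sqrt h)$.

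After decreasing $h_0$, we have $\|\hat v_*\|\leq\min\{Y/2,\delta X\}$ and $\nabla^2\hat F\succeq\hat cI$ on $\{\|v\|\leq Y\}$. This gives {\bf (A3)}, and also {\bf (A5)} on that ball. For $\|v\|>Y$, decreasing $h_0$ once more,
\[
\nabla\hat F(v)^\top(v-\hat v_*)\geq4\hat c\|v\|^2-O(\sqrt h)\|v\|\geq3\hat c\|v\|^2\geq\hat c\|v-\hat v_*\|^2.
\]
Finally, $\hat F$ has bounded third derivatives, so {\bf (A4)} holds with $\gamma=0$.

\paragraph{Step 5: rescaling.}
Let $\hat L=\max\{\|\nabla^2\hat f\|_\infty,\frac1{2h_0}\}$. Given $L$ and $\eta_0\leq\frac1{2L}$, set
\[
h=\frac{\eta_0L}{\hat L}\leq h_0,\qquad\rho=\frac{X\eta_0}{\sqrt{2h\tau}}=X\sqrt{\frac{\hat L}{2\tau}}\sqrt{\frac{\eta_0}L},\qquad f(v)=\frac L{\hat L}\,\frac{\rho^2}{X^2}\,\hat f\Big(\frac{Xv}{\rho}\Big).
\]
Then $f$ satisfies {\bf (A1)}. If $w_t$ is SGD on $f$ with $\eta=s\eta_0$, then $\hat w_t=Xw_t/\rho$ follows Eq.~(\ref{eq:rescaled}). Dilations map kernels to kernels, so $\cS(f)=(\rho/X)\cS(\hat f)$. Now (i) follows from Eq.~(\ref{eq:halfspace}), (ii) from Eq.~(\ref{eq:concentration}), and (iii) from Steps 2 and 4, with $\rho_0=X(\hat L/(2\tau))^{1/2}$ and $\kappa=\hat L/\hat c$. \qed

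\subsection{Proof of Theorem \ref{thm:upper}}\label{subsec:upper}
The notation of this subsection is independent of Appendices \ref{subsec:ripple}--\ref{subsec:lower}.

We have $\bE\|w_{t+1}-v_\circ\|^2=\bE\|v_t-v_\circ\|^2+\eta^2\sigma^2$, so the averaged laws of $w_t$ are tight. The chain is Feller. By the Krylov--Bogolyubov argument and Fatou's lemma, it has a stationary distribution $\pi$ with $\int\|w-v_\circ\|^2\rmd\pi\leq\Delta^2$. All transition laws are equivalent to Lebesgue measure. Hence $\pi$ is unique, and the averages of $w_t$ converge almost surely to $m$ from any initialization \citep[Chapter 17]{meyn2009}. The same holds for $\overline v_T$. By Proposition \ref{prop:critical}, it remains to bound $H=\nabla^2F_{\nu_\pi}(m)=\int\nabla^2f\,\rmd\pi$ from below.

Let $w\sim\pi$ and $v=w-\eta\nabla f(w)$. The map $w\mapsto v$ is a $C^1$ diffeomorphism because $\eta L\leq\frac12$. For $t\in[0,1]$, let $p_t$ be the density of $v-\sqrt t\,\eta\epsilon$, where $\epsilon\sim N(0,\Sigma)$ is independent of $w$. Then $p_1$ is the density of $\pi$. For $t>0$, $p_t$ is a Gaussian convolution, so it is smooth and positive and has a finite Fisher information matrix $\cI_t=\int\nabla p_t\nabla p_t^\top/p_t$. Write
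\[
\Theta=\eta\Sigma/2,\qquad\cI=\cI_1,\qquad g=\nabla f(w),\qquad s=-\nabla\log p_1(w).
\]
Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\bE[gs^\top]=H,\qquad\bE[(w-v_\circ)s^\top]=I.
\end{equation}
Let $\cH$ denote differential entropy. We use three standard facts \citep{stam1959}: $\cH(p_t)\geq\cH(p_0)$, the matrix $\cI_t$ is nonincreasing in $t$, and $\frac{\rmd}{\rmd t}\cH(p_t)=\eta\,\tr(\Theta\cI_t)$ for $t>0$ (de Bruijn's identity).

\begin{lemma}\label{lem:balance}
For any $d$ and any $\Sigma\succ0$,
\begin{align}
\tr(\Theta\cI)-\tr\,H&\leq d\eta L^2,\label{eq:entropy}\\
\bE\|g\|^2-\tr(\Theta H)&\leq L\,\tr(\Theta)\Big(\sqrt{3d\eta L}+\tfrac23\eta L\Big).\label{eq:energy}
\end{align}
\end{lemma}

\begin{proof}
The entropy $\cH(p_1)$ is finite, since $p_1$ is bounded and has a finite second moment. By a change of variables and the inequality $-\log(1-x)\leq x+x^2$ for $|x|\leq\frac12$,
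\[
\cH(p_1)-\cH(p_0)=-\bE\log\det\big(I-\eta\nabla^2f(w)\big)\leq\eta\,\tr\,H+d\eta^2L^2.
\]
The three facts above then give
\begin{equation}\label{eq:fisher}
\tr(\Theta\cI)\leq\int_0^1\tr(\Theta\cI_t)\,\rmd t\leq\tr\,H+d\eta L^2\leq\tfrac32dL,
\end{equation}
which proves Eq.~(\ref{eq:entropy}).

By $L$-smoothness, $f(v)\leq f(w)-\eta(1-\eta L/2)\|g\|^2$. Since $p_t$ solves a heat equation,
\begin{equation}\label{eq:heat}
\Big(1-\frac{\eta L}2\Big)\bE\|g\|^2\leq\frac1\eta\int f\,(p_1-p_0)=\int_0^1\Big(\int\tr(\Theta\nabla^2f)\,p_t\Big)\rmd t.
\end{equation}
As $|\tr(\Theta\nabla^2f)|\leq L\,\tr\,\Theta$, this yields $\bE\|g\|^2\leq\frac43L\,\tr\,\Theta$.

For any vector $\xi$, we have $\|p_t(\cdot-\xi)-p_t\|_{L^1}\leq\int|\xi^\top\nabla p_t|\leq(\xi^\top\cI_t\xi)^{1/2}$. Averaging over $\xi\sim N(0,(1-t)\eta^2\Sigma)$ gives $\|p_1-p_t\|_{L^1}\leq(2\eta\,\tr(\Theta\cI_t))^{1/2}$. By Eq.~(\ref{eq:fisher}) and Jensen's inequality, $\int_0^1\|p_1-p_t\|_{L^1}\rmd t\leq\sqrt{3d\eta L}$. Hence the right-hand side of Eq.~(\ref{eq:heat}) is at most $\tr(\Theta H)+L\,\tr(\Theta)\sqrt{3d\eta L}$. Adding $\frac12\eta L\,\bE\|g\|^2\leq\frac23\eta L^2\,\tr\,\Theta$ proves Eq.~(\ref{eq:energy}).
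\end{proof}

We now finish the proof of Theorem \ref{thm:upper}. Fix a unit vector $a$. There are $\alpha>0$ and $b\in\bR^d$ such that
\begin{equation}\label{eq:decomposition}
\Theta=\alpha I+ab^\top+ba^\top,\qquad\alpha+a^\top b-\|b\|=\frac{\eta\lambda_{\min}}2,\qquad\alpha d\leq2\,\tr\,\Theta.
\end{equation}
If $\Sigma$ is a multiple of the identity, which includes $d=1$, take $b=0$ and $\alpha=\eta\lambda_{\min}/2$. If $d=2$, let $n$ be a unit vector orthogonal to $a$, and take
\[
\alpha=n^\top\Theta n,\qquad b=\tfrac12(a^\top\Theta a-\alpha)\,a+(a^\top\Theta n)\,n.
\]
The two eigenvalues of $ab^\top+ba^\top$ are $a^\top b\pm\|b\|$, which gives the second identity in Eq.~(\ref{eq:decomposition}).

Let $\cI_a=a^\top\cI a$ and $Z=g-\alpha s-(a^\top s)b$. Using Eq.~(\ref{eq:ibp}) and the symmetry of $H$,
\begin{align*}
\bE\|Z\|^2&=\bE\|g\|^2-2\alpha\,\tr\,H-2b^\top Ha+\alpha^2\tr\,\cI+2\alpha\,b^\top\cI a+\|b\|^2\cI_a\\
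&=\big(\bE\|g\|^2-\tr(\Theta H)\big)+\alpha\big(\tr(\Theta\cI)-\tr\,H\big)+\|b\|^2\cI_a.
\end{align*}
By Lemma \ref{lem:balance} and $\eta L\leq\frac12$, the first two terms sum to at most
\[
L\,\tr(\Theta)\Big(\sqrt{3d\eta L}+\tfrac83\eta L\Big)\leq2\eta L\sigma^2\sqrt{d\eta L}=:\cE.
\]
Thus $(\bE\|Z\|^2)^{1/2}\leq\|b\|\sqrt{\cI_a}+\sqrt\cE$. By the Cauchy--Schwarz inequality and Eq.~(\ref{eq:decomposition}),
\[
a^\top Ha=\bE[(a^\top g)(a^\top s)]=(\alpha+a^\top b)\cI_a+\bE[(a^\top Z)(a^\top s)]\geq\frac{\eta\lambda_{\min}}2\cI_a-\sqrt{\cE\cI_a}.
\]
The second identity in Eq.~(\ref{eq:ibp}) gives $\cI_a\geq\Delta^{-2}$. Eq.~(\ref{eq:spread}) is equivalent to $\cE\leq\eta^2\lambda_{\min}^2/(16\Delta^2)$, so $\sqrt{\cE\cI_a}\leq\frac14\eta\lambda_{\min}\cI_a$. Therefore
\[
a^\top Ha\geq\frac{\eta\lambda_{\min}}4\cI_a\geq\frac{\eta\lambda_{\min}}{4\Delta^2}.
\]
Since $a$ was arbitrary, the theorem follows. \qed

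\subsection{Proof of Corollaries \ref{cor:lower} and \ref{cor:dichotomy}}
\begin{proof}[Proof of Corollary \ref{cor:lower}]
(a) Let $v\in\cS(f)$ and $q=\|v-\rho e_1\|$. By Theorem \ref{thm:lower}(i), $q\geq(1-\delta)\rho$. By (ii), Jensen's inequality, and the triangle inequality,
\[
\liminf_{T\to\infty}\bE\|\overline v_T-v\|\geq q-\delta\rho,\qquad D_\infty(v)\leq q+\delta\rho.
\]
Since $q+\delta\rho\geq\rho$, we have $q-\delta\rho\geq(1-2\delta)(q+\delta\rho)$, which gives the first claim. In case (iii), $D_\infty(v_*)\leq(1+2\delta)\rho$ and $E_\infty\geq(1-2\delta)\rho$, which gives the second.

(b) The upper bound follows from $v_*\in\cS(f)$ and Eqs.~(\ref{eq:known1}) and (\ref{eq:known2}). For the lower bound, fix $\delta=\frac18$ and Gaussian noise with covariance $\mathrm{diag}(2,1,1,\lambda_0)$. Then $\lambda_0$, $\rho_0$, and $\kappa_0:=\kappa$ are absolute constants. Apply Theorem \ref{thm:lower} with $\kappa_0c\leq L$ in place of $L$ and with $\eta_0=\eta$. By (a), $E_\infty\geq\frac34\rho_0\sqrt{\eta/(\kappa_0c)}$. Now multiply the noise by $\theta=\sigma/\sqrt{4+\lambda_0}$ and replace $f$ by $\theta^2f(\cdot/\theta)$. This preserves $L$, $\mu$, $c$, and $\gamma=0$, and multiplies all distances by $\theta$.
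\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dichotomy}]
Theorem \ref{thm:upper} shows that (b) implies (a). If (b) fails, apply Theorem \ref{thm:lower} with $\delta=\frac18$, $L=1$, and $\eta=\eta_0$. For $v_\circ=\rho e_1$, we have $\Delta^2\leq\delta^2\rho_0^2\eta+\eta^2\sigma^2$, so Eq.~(\ref{eq:spread}) holds for small $\eta$. By the first part of Theorem \ref{thm:upper}, $\overline v_T\to m$ almost surely. By Fatou's lemma, $\|m-\rho e_1\|\leq\delta\rho$. Hence $e_1^\top m>\delta\rho$ and $m\notin\cS(f)$, so (a) fails.

Under {\bf (A5)} we have $c\leq L$, because $\nabla F$ is $L$-Lipschitz. Thus Eq.~(\ref{eq:known2}) gives $\Delta^2\leq4\eta\sigma^2/c$ for $v_\circ=v_*$. Substituting this into Eq.~(\ref{eq:spread}) gives the last claim.
\end{proof}

\section{Related Literature and Discussion}\label{sec:related}
\paragraph{Smoothing by Gradient Noise.}
The change of variables in Eq.~(\ref{eq:sgd}) and the one-step smoothing are due to \citet{kleinberg2018}. \citet{vardhan2022} relate SGD to an explicitly perturbed method, and \citet{sato2023} interpret step size schedules as graduated optimization. Our closest reference is \citet{nitanda2023}, from which we take the assumptions and the comparison between averaged SGD and $D_\infty$. These works prove guarantees for specified kernels. Theorem \ref{thm:lower} is consistent with them, and limits what a different kernel could achieve.

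\paragraph{Bias of Averaged SGD.}
For sufficiently smooth strongly convex objectives, \citet{dieuleveut2020} showed that the stationary mean has a bias of order $\eta$. \citet{zhang2024} and \citet{zhang2026} established a bias of order $\sqrt\eta$ for stochastic approximation with a nonsmooth mean field. These biases are measured from the solution of the original problem. For a convex objective with additive noise, a change of kernel absorbs any such bias by Proposition \ref{prop:critical}. The new feature of Corollary \ref{cor:lower} is that its error of order $\sqrt\eta$ survives every such change.

\paragraph{Anisotropic Noise.}
In a diffusion model of SGD, \citet{chaudhari2018} showed that the stationary density is the Gibbs density of the loss only for isotropic noise. They also illustrated cycles around a saddle by prescribing a rotational drift. A non-Gibbs stationary law does not by itself obstruct a smoothing interpretation, as the planar case of Theorem \ref{thm:upper} shows. \citet{ziyin2022} obtained convergence to local maxima of the original objective using state-dependent noise, and \citet{xu2026} showed in a solvable model that anisotropic label noise leads to sharper solutions. Our noise is independent of the state, and our conclusion concerns all convolutions of the objective.

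\paragraph{Ratchets.}
Directed motion in a periodic potential coupled to two heat baths goes back to the ratchet and pawl of \citet{feynman1963}. See \citet{magnasco1998} for a Langevin model and \citet{reimann2002} for a survey. Lemma \ref{lem:cell} is an explicit instance of this effect. Stabilization of a probe by a nonequilibrium medium has also been studied, for example by \citet{demaerel2017} with an imposed rotational force.

\subsection{Technical difference}
Lemma \ref{lem:ripple} applies the classical perturbed test function method \citep{kushner1984}. The splitting into a gradient step and a heat flow in Lemma \ref{lem:balance} is standard for Langevin algorithms \citep{wibisono2018,durmus2019}, and the isotropic case of Theorem \ref{thm:upper} is a discrete-time counterpart of the familiar identity between the mean Hessian and the Fisher information of a Gibbs measure. We add three ingredients. The first is the inequality in Eq.~(\ref{eq:certificate}), which controls all kernels at once and is compatible with a stabilizing ripple. The second is the switch that makes the example one-point strongly convex. The third is the identity for $\bE\|Z\|^2$, which shows that no such example exists in the plane.

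\end{document}
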